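\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bn}{\bar n}
\newcommand{\bk}{\bar\kappa}
\newcommand{\tP}{\tilde\Phi}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Optimal Gradient Complexity of Decentralized\\ Min-Max Optimization with Private Maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

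\begin{document}
\maketitle

\begin{abstract}
This paper determines how many gradient evaluations $n$ agents need to solve a min-max problem in which the minimization variable is shared and each agent owns a maximization variable. For nonconvex strongly concave objectives with condition number $\kappa$, the answer for small $\eps$ is $\tilde\Theta(\min\{n\sqrt\kappa,\sqrt n\,\kappa\}\,\eps^{-2})$. Thus the work per agent cannot decrease until $n$ exceeds $\kappa$, and it decreases like $n^{-1/2}$ afterwards. For merely concave objectives, the cost of the maximization variables is $\tilde\Theta(\min\{n\eps^{-3},\eps^{-5}\})$. Both results are cases of one formula that is tight, up to logarithms, in all the problem parameters. The lower bound applies to every randomized algorithm, even with free communication. The matching method runs on any connected network and also uses a near-optimal number of sequential steps.
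\end{abstract}

\section{Introduction}\label{sec:intro}

Min-max problems describe learning against an adversary. In many applications there is one adversary for each data holder, or even for each data point. You, Huang and Pu \cite{you} model this situation by
\begin{equation}\label{eq:P}
\min_{x\in\R^d}\ \Phi(x):=\frac1n\sum_{i=1}^n\Phi_i(x),\qquad \Phi_i(x):=\max_{y_i\in\cY_i}f_i(x,y_i),
\end{equation}
where $f_i$, the set $\cY_i$ and the \emph{private maximizer} $y_i$ belong to agent $i$. One example is a generator trained against local discriminators. Another is the Wasserstein robustness model \cite{sinha}, in which $f_i(x,y_i)=\ell(x;y_i)-\gamma\norm{y_i-\xi_i}^2$ and each data point $\xi_i$ acts as an agent.

Suppose that each $f_i$ is $L$-smooth, nonconvex in $x$ and $\mu$-strongly concave in $y_i$ (NC-SC), and let $\kappa=L/\mu$. The DGTA method of \cite{you} finds an $\eps$-stationary point of $\Phi$ in $\cO(\kappa^2\eps^{-2})$ iterations, up to network factors. Every agent works in every iteration, so the total cost is $\cO(n\kappa^2\eps^{-2})$ gradient evaluations. In ordinary finite-sum minimization, sampling reduces the factor $n$ to $\sqrt n$. It is not clear that this is possible in Problem \eqref{eq:P}, since no agent can maximize on behalf of another.

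We settle this question by finding the gradient complexity of Problem \eqref{eq:P}. Let $D$ bound the diameters of the sets $\cY_i$, let $\Delta$ bound the initial gap, and put
\begin{equation}\label{eq:par}
K:=\frac{L\Delta}{\eps^2},\qquad M:=\frac{L^2D^2}{\eps^2},\qquad \bn:=\min\{n,M\},\qquad \bk:=\min\{\kappa,M\}.
\end{equation}
We allow $\mu=0$, in which case $\bk=M$. Up to a squared logar, the total number of gradient evaluations that is necessary and sufficient is
\begin{equation}\label{eq:C}
\cC:=n+\bn\sqrt{\bk}+\Big(\sqrt n+\min\big\{\bn\sqrt{\bk},\ \sqrt{\bn}\,\bk\big\}\Big)K .
\end{equation}

\subsection{Related Works}

For a single agent, gradient descent ascent needs $\cO(\kappa^2\eps^{-2})$ gradients \cite{gda}. Accelerated methods need $\tilde\cO(\sqrt\kappa\,\eps^{-2})$, or $\tilde\cO(\eps^{-3})$ when $\mu=0$ \cite{ljj}. Matching lower bounds appear in \cite{li,zhang,wu} for $\mu>0$ and in \cite{wgy} for $\mu=0$. Applied to the stacked variable $(y_1,\dots,y_n)$, accelerated methods solve Problem \eqref{eq:P} at $n$ times these costs. This leaves a gap of a factor $n$ between the upper and lower bounds.

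Finite sums with one \emph{shared} maximizer are well understood. Zhou \cite{zhou} obtains the complexity $\tilde\Theta(n+\min\{\sqrt n\,\kappa,n^{3/4}\sqrt\kappa\}K)$. See \cite{peng} for proximal oracles and \cite{wu2} for the concave case. In that setting every sampled component helps to update the same $y$. Private maximizers are studied in \cite{tsak,you,yash}, and related multi-block problems in \cite{hu}. These works give upper bounds.

For finite-sum minimization, recursive gradient estimators \cite{sarah,spider} attain $\cO(n+\sqrt nK)$, which is optimal under mean-squared smoothness \cite{spider,zg}. For weakly convex components, the smoothness constant can be replaced by its geometric mean with the weak convexity modulus \cite{lan,condat}. Running such a method on the functions $\Phi_i$ with an accelerated inner loop suggests the rate $\sqrt n\,\kappa K$. That nested scheme appears wasteful, because it solves every maximization from scratch. It also takes too many sequential steps. We show that its number of gradient evaluations nevertheless cannot be improved when $\kappa\le n\le M$.

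\subsection{Main Contribution}

The paper makes three contributions, summarized in Table~\ref{tab}.

First, we prove the lower bound $\Omega(\cC)$ for arbitrary randomized algorithms, with every $f_i$ individually smooth. When $n\le\kappa$ and $\eps$ is small, an average agent must therefore work as hard as a single machine solving a whole problem. Together with \cite{zhou}, this shows that private maximizers are harder than a shared one when $\kappa\gg\sqrt n$, by a factor that reaches $n^{1/4}$.

Second, we give a method, Sampled Proximal Gradient Tracking (SPGT), that uses $\tilde\cO(\cC)$ gradient evaluations in $\tilde\cO(\sqrt{\bk}K)$ sequential steps. Both counts are optimal up to logarithms. The agents never transmit $y_i$ and do not keep it between iterations. Hence warm-starting the maximizers gains at most logarithmic factors in the worst case.

Third, we identify the role of the constraint sets: their diameter caps both $n$ and $\kappa$ at $M$ in the cost of the maximizers. For concave problems this cost grows as $n\eps^{-3}$ until $n$ reaches $M$, and then stays at order $\eps^{-5}$.

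\begin{table}[htbp]\centering
\begin{tabular}{@{}lccc@{}}\toprule
 & NC-SC, $M\ge\max\{n,\kappa\}$ & $\mu=0$, $n\le M$ & $\mu=0$, $n\ge M$\\ \midrule
DGTA \cite{you} & $n\kappa^2$ & / & /\\
Stacked acceleration \cite{ljj} & $n\sqrt\kappa$ & $n\sqrt M$ & $n\sqrt M$\\
Single-agent lower bounds \cite{li,zhang,wgy} & $\sqrt\kappa$ & $\sqrt M$ & $\sqrt M$\\
This work (upper and lower) & $\min\{n\sqrt\kappa,\sqrt n\,\kappa\}$ & $n\sqrt M$ & $\sqrt n+M^{3/2}$\\ \bottomrule
\end{tabular}
\caption{Coefficient of $L\Delta/\eps^2$ in the total number of gradient evaluations for Problem \eqref{eq:P}. Logarithms and network factors are omitted.}\label{tab}
\end{table}

\subsection{Notation}

Norms are Euclidean. The letter $C$ denotes a universal constant that may change from line to line. A \emph{sample of size $b$} consists of all the agents if $b\ge n$, and of $\lceil b\rceil$ independent uniform indices otherwise. We write $\mathrm{avg}_b$ for the average over a fresh sample of size $b$. Finally, $\Lambda:=\log(2+M+K)$.

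\subsection{Organization}

Section~\ref{sec:setup} gives the assumptions and the algorithm. Section~\ref{sec:pre} states the lemmas behind the two bounds, and Section~\ref{sec:main} derives the main theorems from them. Section~\ref{sec:conc} concludes. The lemmas are proved in the appendix.

\section{Setup and Algorithm}\label{sec:setup}

\subsection{Assumptions}

The assumptions are essentially those of \cite{you} for exact gradients, except that $\mu$ may vanish.

\begin{assumption}\label{a:net}
The agents communicate over a connected undirected graph $\mathcal G$.
\end{assumption}

\begin{assumption}\label{a:f}
Each $\cY_i$ is convex and compact, with diameter at most $D$. Each $\nabla f_i$ is $L$-Lipschitz on $\R^d\times\cY_i$, and each $f_i(x,\cdot)$ is $\mu$-strongly concave, where $0\le\mu\le L$.
\end{assumption}

\begin{assumption}\label{a:gap}
The initial point satisfies $\Phi(x^0)-\inf\Phi\le\Delta$.
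\end{assumption}

A \emph{call} selects an agent $i$ and a point $(x,y)\in\R^d\times\cY_i$, and returns $f_i(x,y)$ and $\nabla f_i(x,y)$. In a \emph{step}, the agents simultaneously make at most one call each. The sets $\cY_i$ are known, and projections are free.

Each $\Phi_i+\frac L2\norm\cdot^2$ is convex. We measure stationarity by the gradient of the Moreau envelope \cite{dd}:
\[
\cS(x):=2L\norm{x-\hat x},\qquad \hat x:=\arg\min_z\big\{\Phi(z)+L\norm{z-x}^2\big\}.
\]
If $\mu>0$, the maximizer $y_i^*(x)$ is $\kappa$-Lipschitz, and $\nabla\Phi_i(x)=\nabla_xf_i(x,y_i^*(x))$ is $(1+\kappa)L$-Lipschitz \cite[Lemma 4.3]{gda}. Whenever $\Phi$ is differentiable, strong convexity of the proximal problem gives
\begin{equation}\label{eq:moreau}
\norm{\nabla\Phi(\hat x)}=\cS(x)\le2\norm{\nabla\Phi(x)}.
\end{equation}
The criterion $\E\norm{\nabla\Phi(x)}^2\le\eps^2$ of \cite{you} is treated in Corollary~\ref{cor:sc}.

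\subsection{Algorithm}

Assume that $M,K\ge1$. Fix points $y_i^0\in\cY_i$ and regularize:
\[
\mu_*:=\max\Big\{\mu,\frac L{64M}\Big\},\qquad \kappa_*:=\frac L{\mu_*}\in[\bk,64\bk],\qquad
\tilde f_i(x,y):=f_i(x,y)-\frac{\mu_*-\mu}2\norm{y-y_i^0}^2 .
\]
Let $\tP_i$, $\tP$ and $\tilde\cS$ be the corresponding quantities. Set $C_0:=10^5$ and $\zeta^2:=\eps^2/(C_0\kappa_*)$. By accelerated ascent from $y_i^0$, agent $i$ can compute a deterministic vector $g_i(x)=\nabla_xf_i(x,y)$, for some $y\in\cY_i$, such that $\norm{g_i(x)-\nabla\tP_i(x)}\le\zeta$.

The method rests on two observations. The first is that $g_i=\psi_i+r_i$, where
\[
\psi_i(x):=\nabla_xf_i(x,y_i^0),\qquad r_i(x):=g_i(x)-\psi_i(x).
\]
The part $\psi_i$ is cheap. The part $r_i$ is expensive, but its norm is at most $LD$. We track the two averages separately, using the estimator of \cite{sarah,spider}. The second observation is that a committee of $\cO(\kappa_*)$ agents suffices for a proximal step once its mean gradient has been corrected, as in \cite{dane}. Algorithm~\ref{alg} combines the two.

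\begin{algorithm}[htbp]
\caption{Sampled Proximal Gradient Tracking (SPGT)}\label{alg}
\begin{algorithmic}[1]
\Require $x^0$, $T=\lceil256K\rceil+2$, $q_1=\lceil\sqrt n\,\rceil$, $q_2=\lceil\sqrt{\bn/\kappa_*}\,\rceil$.
\For{$t=0,\dots,T-1$}
\State If $q_1\mid t$, set $u^t=\mathrm{avg}_n\,\psi_i(x^t)$. Otherwise set $u^t=u^{t-1}+\mathrm{avg}_{C_0q_1}[\psi_i(x^t)-\psi_i(x^{t-1})]$.
\State If $q_2\mid t$, set $w^t=\mathrm{avg}_{C_0M}\,r_i(x^t)$. Otherwise set $w^t=w^{t-1}+\mathrm{avg}_{C_0\kappa_*q_2}[r_i(x^t)-r_i(x^{t-1})]$.
\State Set $v^t=u^t+w^t$ and draw a fresh sample $I$ of size $240\kappa_*$.
\State Compute $x^{t+1}$ within distance $\zeta/L$ of the minimizer of\label{line:prox}
\[
\frac1{|I|}\sum_{i\in I}\big[\tP_i(x)-\ip{g_i(x^t),x}\big]+\ip{v^t,x}+L\norm{x-x^t}^2 .
\]
\EndFor
\Statex \textbf{Output:} $x^{\rm out}$, drawn uniformly from $x^0,\dots,x^{T-1}$.
\end{algorithmic}
\end{algorithm}

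Broadcasts and averages are carried out on a breadth-first spanning tree. Each step then costs $\cO(\mathrm{diam}\,\mathcal G)$ communication rounds.

\section{Preliminary Analysis}\label{sec:pre}

\subsection{Descent and Tracking}

We begin with the cost of the inner problems.

\begin{lemma}\label{lem:solve}
Computing $g_i(x)$ takes $\cO(\sqrt{\bk}\Lambda)$ calls. Line~\ref{line:prox} takes $\cO\big(\sqrt{\bk}\Lambda[\Lambda+\log(1+\norm{v^t}/\eps)]\big)$ steps, in which only the agents in $I$ make calls.
\end{lemma}
\begin{proof}See Appendix~\ref{app:solve}.\end{proof}

For a fixed $t$, let $\phi_i:=\tP_i+L\norm{\cdot-x^t}^2$, let $\phi$ be the mean of the $\phi_i$, and let $\hat x$ minimize $\phi$. Define
\[
P_t:=\phi(x^t)-\phi(\hat x),\qquad Q_t:=\phi(x^{t+1})-\phi(\hat x),\qquad R_t:=P_t+Q_t,\qquad e^t:=v^t-\nabla\tP(x^t).
\]
The next two lemmas show that $R_t$ is paid for by descent and that it controls the tracking error.

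\begin{lemma}\label{lem:desc}
We have $L\,\E R_t\le3L\,\E[\tP(x^t)-\tP(x^{t+1})]+24\,\E\norm{e^t}^2+64\eps^2/C_0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:desc}.\end{proof}

\begin{lemma}\label{lem:track}
We have $C_0\sum_{t<T}\E\norm{e^t}^2\le480L\sum_{t<T}\E R_t+7T\eps^2$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:track}.\end{proof}

\subsection{A Hard Instance}\label{sub:hard}

The instance has $S$ stages, and the agents form $m$ groups. In each stage every group holds one \emph{key}, a coordinate of $x$ that it discovers only by traversing a path of length $N$ in its private variable. A \emph{counter} advances to the next stage only after a quarter of the keys have moved. Each stage therefore costs $\Omega(mN)$ calls.

Two features make the bound tight. A path exerts a force of order up to $N$ on its key while $f_i$ remains $\cO(1)$-smooth. Also, at most three stages drive their paths at any point, so the diameter of $\cY_i$ does not grow with $S$. The counter chain follows \cite{carmon}, the dual paths are adapted from \cite{li,zhang}, and flat thresholds with random rotations come from \cite{ws,carmon}; see also \cite{wu}.

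\paragraph{Scalar functions.} Fix a smooth nondecreasing $\nu_0$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let $\nu_l(w):=\nu_0(w-l)$. Fix a smooth odd $\sigma$ with $0\le\sigma'\le1$, $\sigma(w)=w$ on $[-1,1]$, and $\sigma'=0$ outside $[-2,2]$. Then $h(w):=10+5\sigma(w/5)$ takes values in $[0,20]$ and has $h'=1$ on $[-5,5]$. For $0<\tau\le1$, let
\[
\delta_\tau(w):=\mathrm{sign}(w)(|w|-\tau)_+,\qquad
\Pi_\tau(\alpha,\beta):=\alpha\beta+\tau\int_0^\beta\sigma\Big(\frac{\delta_\tau(w)-\alpha}\tau\Big)dw .
\]
Set $\delta_0(w):=w$ and $\Pi_0(\alpha,\beta):=\alpha\beta$. The function $\Pi_\tau$ approximates the product, is convex in $\beta$, and vanishes on $[-\tau,\tau]^2$.

\paragraph{Parameters.} Fix positive integers $m\le n$, $N$ and $S$, and let
\[
F:=\min\{N,\sqrt m\},\qquad\theta:=F/\sqrt m\le1 .
\]
Groups $1,\dots,m$ contain $\lfloor n/m\rfloor$ agents each. Together they contain a fraction $\omega\ge1/2$ of the agents, and the remaining agents form group $0$. Universal constants $A\ge1$ and $\rho\ge50$ are chosen in Appendix~\ref{app:stat}.

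\paragraph{Keys and counters.} Let $z=(k,c)$, with keys $k\in\R^{S\times m}$ and counters $c\in\R^S$, and set $c_0:=5$. For $1\le s\le S$, define
\begin{align*}
\Sigma_s&:=\sum_{s'\ge s}\nu_1(c_{s'}), & a_s&:=50\,\nu_2(c_{s-1})\,[1-\nu_1(\Sigma_s)],\\
\chi_s&:=\frac1m\sum_{j=1}^m\nu_1(\sqrt m\,k_{s,j}), & b_s&:=\nu_3(c_{s-1})\,[1-\nu_0(\Sigma_s)],
\end{align*}
and
\[
B(z):=-A\sum_{s=1}^Sh(c_s)\Big(\nu_3(c_{s-1})-b_s\,[1-\nu_1(4\chi_s)]\Big).
\]
We call $b_s[1-\nu_1(4\chi_s)]$ the \emph{lock} of stage $s$.

\paragraph{Paths.} Let $\mathsf L$ be the Laplacian of the path on $3N$ vertices, and let $G:=(I+9N^2\mathsf L)^{-1}$. Let $p,q\in\R^{3N}$ be the indicators of the first and the last $N$ vertices, normalized to unit length. Put $\gamma_1:=p^\top Gp=q^\top Gq$ and $\gamma_2:=p^\top Gq$. The variable $y=(y_{s,j})$, with $y_{s,j}\in\R^{3N}$, ranges over the centered ball of radius $(100+\rho)N$. Let $H_0:=\theta B$, and for $j\ge1$ let
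\begin{align}\label{eq:H}
H_j(z,y):=\theta B(z)+\sum_{s=1}^S\Big[&\frac{a_s}N\ip{p,y_{s,j}}-\Pi_\tau\Big(\frac FNk_{s,j},\ip{q,y_{s,j}}\Big)\nonumber\\
&-\frac92\sum_{l<3N}\delta_\tau(y_{s,j,l}-y_{s,j,l+1})^2-\frac{\gamma_1}2a_s^2\Big].
\end{align}
Before rotation, an agent of group $j$ has the objective $\frac\theta2\norm z^2-\frac1{2N^2}\norm y^2+H_j(z,y)$. Let $\Psi_\tau(z)$ be the resulting function $\Phi$.

For the terms $n$ and $\sqrt nK$ in \eqref{eq:C} we use a \emph{direct variant}. It has $N=F=1$, no variable $y$, and $H_j:=\theta B-\rho\sum_sa_s\,\sigma(k_{s,j}/\rho)$ for $j\ge1$. The three lemmas below hold for both variants.

\paragraph{Rotation.} Let $U$ and $V$ have $d$ rows and orthonormal columns. Let $\cY_i\subset\R^d$ be the centered ball of radius $(100+\rho)N$. Put $R:=(1+\sup_{j,z,y}\norm{\nabla_zH_j})/\theta$ and $\pi(x):=R\,\sigma(\norm x/R)\,x/\norm x$. The map $\pi$ is bounded and $1$-Lipschitz, and it is the identity for $\norm x\le R$. For an agent $i$ of group $j$, define
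\begin{equation}\label{eq:hard}
f_i(x,y):=\frac\theta2\norm x^2-\frac1{2N^2}\norm y^2+H_j\big(U^\top\pi(x),V^\top y\big),\qquad x^0:=0 .
\end{equation}

\begin{lemma}\label{lem:reg}
There is a universal $L_0\ge1$ such that, for all small $\tau>0$, each $f_i$ in \eqref{eq:hard} is $L_0$-smooth and $N^{-2}$-strongly concave in $y$, and $\Phi(0)-\inf\Phi\le C\theta S$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:reg}.\end{proof}

Approximate stationarity forces the last counter to move. Here $\cS$ is taken with $L=L_0$.

\begin{lemma}\label{lem:stat}
For all small $\tau>0$, uniformly in $d$, $U$ and $V$, the following holds. If $\cS(x)\le\theta/5$, then the coordinate $c_S$ of $U^\top\pi(x)$ is at least $3$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:stat}.\end{proof}

On the other hand, no algorithm reaches that counter quickly.

\begin{lemma}\label{lem:hide}
Fix $\tau>0$, let $d$ be large enough, and draw $U$ and $V$ independently and uniformly. Let $x$ be the output of any randomized algorithm that makes at most $SmN/4$ calls. With probability at least $3/4$, the coordinate $c_S$ of $U^\top\pi(x)$ and at least $3m/4$ of its coordinates $k_{S,j}$ are below $1/\sqrt m$ in absolute value. For $m=1$, the same holds with steps in place of calls.
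\end{lemma}
\begin{proof}See Appendix~\ref{app:hide}.\end{proof}

\section{Main Results}\label{sec:main}

Theorem~\ref{thm:up} gives the upper bound and Theorem~\ref{thm:low} the matching lower bound. Two corollaries then specialize them to strongly concave and concave objectives.

\begin{theorem}\label{thm:up}
Let Assumptions \ref{a:net}--\ref{a:gap} hold, and let $\eps\le\min\{LD,\sqrt{L\Delta}\}$. Then SPGT satisfies $\E\,\cS(x^{\rm out})^2\le2\eps^2/5$. In expectation, it uses $\cO(\cC\Lambda^2)$ calls and $\cO(\sqrt{\bk}K\Lambda^2)$ steps.
\end{theorem}

\begin{proof}
We have $0\le\Phi-\tP\le\eps^2/(128L)$. Hence $\tilde\Delta:=\tP(x^0)-\inf\tP$ satisfies $L\tilde\Delta\le T\eps^2/256$. Summing Lemma~\ref{lem:desc} and inserting Lemma~\ref{lem:track} gives
\[
\Big(1-\frac{11520}{C_0}\Big)L\sum_{t<T}\E R_t\le3L\tilde\Delta+\frac{232\,T\eps^2}{C_0},\qquad\text{so}\qquad L\sum_{t<T}\E R_t\le\frac{T\eps^2}{60}.
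\]
Since $\phi$ is $L$-strongly convex, $\tilde\cS(x^t)^2\le8LP_t$. Thus $\E\,\tilde\cS(x^{\rm out})^2\le2\eps^2/15$. Adding the two strong convexity inequalities shows that the proximal points of $\Phi$ and $\tP$ are at squared distance at most $\eps^2/(128L^2)$. Therefore $\cS^2\le2\tilde\cS^2+\eps^2/16$, which proves the first claim.

The same lemmas give $\E\norm{e^t}^2=\cO(T\eps^2)$ and $L\,\E[\tP(x^t)-\inf\tP]=\cO(T\eps^2)$. As $\tP$ is $2\kappa_*L$-smooth, it follows that $\E\norm{v^t}^2=\cO(\bk T\eps^2)$. By Lemma~\ref{lem:solve} and Jensen's inequality, an iteration takes $\cO(\sqrt{\bk}\Lambda^2)$ steps in expectation.

The tracker $u$ uses $\cO(n+\sqrt nT)$ calls. Let $n_*:=\min\{\bn,\sqrt{\bn\bk}\}$. The refreshes of $w$ evaluate $\cO(\bn+\bn T/q_2)=\cO(\bn+n_*T)$ vectors $r_i$. Increments of $w$ occur only if $\bn>\kappa_*$, and each then evaluates $\cO(\kappa_*q_2)=\cO(n_*)$ such vectors. Each committee has $\cO(\min\{n,\bk\})=\cO(n_*)$ members. Lemma~\ref{lem:solve} now yields the bound on calls.
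\end{proof}

\begin{theorem}\label{thm:low}
There is a universal $c_*>0$ with the following property. Let $n\ge1$, $0\le\mu\le L$ and $\eps\le\min\{LD,c_*\sqrt{L\Delta}\}$, and let the dimensions be large enough. Suppose that a randomized algorithm outputs $x$ with $\E\,\cS(x)^2\le4\eps^2$ on every instance satisfying Assumptions \ref{a:f} and \ref{a:gap}. Then it makes $\Omega(\cC)$ calls in expectation on some instance, and $\Omega(\sqrt{\bk}K)$ steps in expectation on some instance. Communication is unrestricted.
\end{theorem}

\begin{proof}
\emph{Scaling.} Replace $f_i$ in \eqref{eq:hard} by $(Lr^2/L_0)f_i(x/r,y/r)$ and $\cY_i$ by $r\cY_i$, where $r:=25L_0\eps/(L\theta)$. The threshold $\theta/5$ of Lemma~\ref{lem:stat} becomes $5\eps$. The new functions are $L$-smooth and $L/(L_0N^2)$-strongly concave. The diameter is $\cO(\max\{N,\sqrt m\}\eps/L)$, because $N/\theta=\max\{N,\sqrt m\}$. The initial gap is $\cO(S\eps^2/(L\theta))$. Hence, for a small universal $c'>0$, the assumptions hold whenever
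\begin{equation}\label{eq:adm}
N^2\le c'\bk,\qquad m\le c'M,\qquad S\le c'\theta K .
\end{equation}
For the direct variant, add $-\frac\mu2\norm y^2$ on a ball of diameter $D$ after scaling. Only the last condition is then needed.

\emph{Many stages.} Suppose that $S:=\lfloor c'\theta K\rfloor\ge1$, and that the algorithm makes at most $SmN/8$ calls in expectation on every instance. With probability at least $1/2$ it stops within $SmN/4$ calls. By Lemmas \ref{lem:stat} and \ref{lem:hide}, for some $U$ and $V$ we have $\cS(x)>5\eps$ with probability at least $1/4$. This contradicts $\E\,\cS(x)^2\le4\eps^2$. So $\Omega(\theta KmN)$ calls are necessary.

\emph{One stage.} If $c'\theta K<1$, we simplify the instance. Take $S=1$, delete $c$ and $B$, and set $a_1:=50/\theta$. Replace $\frac\theta2\norm\cdot^2$ by $\frac12\norm\cdot^2$, and divide the radius of $\cY_i$ by $\theta$. In the direct variant, use $H_j:=-a_1k_{1,j}$. The functions remain $L_0$-smooth, since $a_1$ is constant.

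Now $\Psi_0$ is $1$-strongly convex, and the formula \eqref{eq:G2} below remains valid in the larger ball. It shows that the minimizer of $\Psi_0$ is
\[
k^*_{1,j}=\frac\vartheta{\sqrt m},\qquad\vartheta:=\frac{50\,\omega\gamma_2}{1+\omega\gamma_1\theta^2}\in[2.5,50],
\]
and that the initial gap is $\cO(1)$. As in Step 4 of Appendix~\ref{app:stat}, $\cS(x)\le1/5$ implies $\norm{U^\top\pi(x)-k^*}\le1/4+1/10$. But Lemma~\ref{lem:hide}, whose proof is unchanged, leaves $3m/4$ keys below $1/\sqrt m$, and then this distance exceeds $1$. Scale with $r:=25L_0\eps/L$. The diameter is as before, and the gap is $\cO(\eps^2/L)\le\Delta$. So $\Omega(mN)$ calls are necessary.

\emph{Choice of parameters.} In both cases the number of calls is at least a constant times
\[
mN(1+\theta K)=mN+\min\{mN,\sqrt mN^2\}K .
\]
The direct variant with $m=n$ gives $n+\sqrt nK$. If $c'\bk<1$, this is already $\Omega(\cC)$. Otherwise, $N=\lfloor\sqrt{c'\bk}\rfloor$ and $m=\min\{n,\lfloor c'M\rfloor\}$ satisfy \eqref{eq:adm} and give the remaining terms of $\cC$.

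For steps, take $m=1$, so that $\theta=1$ and $S=\lfloor c'K\rfloor\ge1$. Use the same $N$, or the direct variant if $c'\bk<1$. The last part of Lemma~\ref{lem:hide} gives $\Omega(\sqrt{\bk}K)$.
\end{proof}

\begin{corollary}[Strongly concave objectives]\label{cor:sc}
Let $\mu>0$, $M\ge\max\{n,\kappa\}$ and $\eps\le c_*\sqrt{L\Delta}$. The number of calls needed to attain $\E\norm{\nabla\Phi(x)}^2\le\eps^2$ is
\[
\tilde\Theta\Big(n\sqrt\kappa+\min\{n\sqrt\kappa,\ \sqrt n\,\kappa\}\frac{L\Delta}{\eps^2}\Big).
\]
\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:low} and \eqref{eq:moreau}. For the upper bound, note that $\mu_*=\mu$. After SPGT, run the solver of Lemma~\ref{lem:solve} with all the agents and no linear term. With $\tilde\cO(n\sqrt\kappa)$ calls, it finds $x$ within $\eps/(8\kappa L)$ of the proximal point of $x^{\rm out}$. By \eqref{eq:moreau}, $\norm{\nabla\Phi(x)}\le\cS(x^{\rm out})+\eps/4$. Hence $\E\norm{\nabla\Phi(x)}^2\le(4/5+1/8)\eps^2$.
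\end{proof}

\begin{remark}
Per agent, the coefficient of $L\Delta/\eps^2$ is $\sqrt\kappa\,\min\{1,\sqrt{\kappa/n}\}$. The best possible saving over a single machine is therefore $\max\{1,\sqrt{n/\kappa}\}$. By Theorem~\ref{thm:low}, this is a saving in work only: additional agents never reduce the number of steps.
\end{remark}

\begin{corollary}[Concave objectives]\label{cor:c}
Let $\mu=0$ and $\eps\le\min\{LD,c_*\sqrt{L\Delta}\}$. The number of calls needed to attain $\E\,\cS(x)^2\le\eps^2$ is
\[
\tilde\Theta\Big(n+\frac{\sqrt n\,L\Delta}{\eps^2}+\min\Big\{\frac{nL^2D\Delta}{\eps^3},\ \frac{L^4D^3\Delta}{\eps^5}\Big\}\Big).
\]
\end{corollary}
\begin{proof}
Put $\bk=M\ge\bn$ in Theorems \ref{thm:up} and \ref{thm:low}.
\end{proof}

\begin{remark}
If $\mathcal G$ carries a symmetric mixing matrix with spectral gap $1-\lambda$, then $\mathrm{diam}\,\mathcal G=\cO(\log(2n)/\sqrt{1-\lambda})$ by the Chebyshev argument of \cite{cfm}. So SPGT uses $\tilde\cO(\sqrt{\kappa/(1-\lambda)}\,\eps^{-2})$ communication rounds. The bound for DGTA is $\cO([\kappa^2(1-\lambda)^{-1/2}+\kappa(1-\lambda)^{-2}]\eps^{-2})$, although DGTA needs only gossip and no spanning tree. We do not prove a lower bound on communication.
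\end{remark}

\section{Conclusion}\label{sec:conc}

The gradient complexity of min-max optimization with private maximizers is \eqref{eq:C}, up to a squared logarithm. Sampling agents reduces the cost of the maximizers only when $n$ exceeds $\min\{\kappa,M\}$, and this cost stops growing when $n$ exceeds $M$. One method attains the optimal work and the optimal number of steps together. The results concern exact local gradients in high dimension. Removing the logarithms and treating low-dimensional maximizers remain open.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:solve}}\label{app:solve}

We use the following result of \cite{dasp}. Let a function be concave and $L'$-smooth on a compact convex set of diameter at most $D$, and let its gradient be available with error at most $\eta$. Then $l$ iterations of Nesterov's method, started at $y^0$ and querying only feasible points, reach an objective gap $\cO(L'\norm{y^0-y^*}^2/l^2+\eta D)$.

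Suppose that the function is also $\mu_*$-strongly concave and that $L'=\cO(L)$. A run of $\cO(\sqrt{\kappa_*})$ iterations halves the squared distance to $y^*$, up to an additive $\cO(\eta D/\mu_*)$. Take $\eta$ to be a small multiple of $\mu_*\zeta^2/(L^2D)$. With restarts, $\cO(\sqrt{\bk}\Lambda)$ iterations then bring the distance below $\zeta/(2L)$. Applied to $\tilde f_i(x,\cdot)$, this proves the first claim.

For Line~\ref{line:prox}, write the objective as $\max_y\mathcal L(x,y)$, where $y=(y_i)_{i\in I}$ has squared norm $|I|^{-1}\sum_i\norm{y_i}^2$. Repeated indices share one computation. In this norm the feasible set has diameter at most $D$. The function $\mathcal L$ is $\cO(L)$-smooth, $L$-strongly convex in $x$ and $\mu_*$-strongly concave in $y$. Its minimizer $x(y)$ is $1$-Lipschitz. Hence $\min_x\mathcal L(x,y)$ is $\cO(L)$-smooth and $\mu_*$-strongly concave, with gradient $\nabla_y\mathcal L(x(y),y)$.

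Apply the restarted method to this dual function. Its updates and projections split across the agents. We have $\norm{\nabla_x\mathcal L(x^t,y)}\le\norm{v^t}+LD$. So gradient descent from $x^t$ finds $x(y)$ within $\min\{\eta,\zeta/2\}/L$ in $\cO(\Lambda+\log(1+\norm{v^t}/\eps))$ steps. By the minimax theorem the desired point is $x(y^*)$, and the final approximation of $x(y)$ is within $\zeta/L$ of it. \qed

\subsection{Proof of Lemma \ref{lem:desc}}\label{app:desc}

Condition on $x^t$ and $v^t$, and drop the index $t$ from $P_t$, $Q_t$ and $e^t$. Each $\phi_i$ is $L$-strongly convex and $\beta$-smooth, where $\beta:=4\kappa_*L$. Averaging the co-coercivity inequalities gives
\begin{equation}\label{eq:coco}
\frac1n\sum_i\norm{\nabla\phi_i(x)-\nabla\phi_i(\hat x)}^2\le2\beta[\phi(x)-\phi(\hat x)].
\end{equation}
Let $\ell_i(x):=\phi_i(x)+\ip{v^t-\nabla\phi_i(x^t),x}$. The mean of these functions is $\ell=\phi+\ip{e,\cdot}$. Let $x_I$ minimize $\sum_{i\in I}\ell_i$, and put $Q':=\E\phi(x_I)-\phi(\hat x)$. By Young's inequality and strong convexity,
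\begin{equation}\label{eq:low}
\E\ell(x_I)-\ell(\hat x)\ge Q'/2-\norm e^2/L .
\end{equation}

If $I$ consists of all the agents, the left side is nonpositive. Otherwise $b:=|I|\ge240\kappa_*$, and we use the stability argument of \cite[Chapter 13]{ssbd}. Append an independent uniform index $j$ to $I$, and call the result $I'$. The gradient of $\sum_{i\in I'}\ell_i$ at $x_I$ is $\nabla\ell_j(x_I)$. Hence $\norm{x_I-x_{I'}}\le\norm{\nabla\ell_j(x_I)}/(bL)$, and convexity gives
\[
\ell_j(x_I)-\ell_j(x_{I'})\le\norm{\nabla\ell_j(x_I)}^2/(bL).
\]
Here $\E\ell_j(x_I)=\E\ell(x_I)$. By exchangeability, $\E\ell_j(x_{I'})$ is the expected minimum of the average over $I'$, which is at most $\ell(\hat x)$. Moreover,
\[
\nabla\ell_j(x_I)=[\nabla\phi_j(x_I)-\nabla\phi_j(\hat x)]+[\nabla\phi_j(\hat x)-\nabla\phi_j(x^t)+\nabla\phi(x^t)]+e .
\]
The second bracket is $\nabla\phi_j(\hat x)-\nabla\phi_j(x^t)$ minus its mean. So \eqref{eq:coco} yields
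\[
\E\ell(x_I)-\ell(\hat x)\le\frac{6\beta(Q'+P)+3\norm e^2}{bL}\le\frac{Q'+P}{10}+\frac{\norm e^2}{80L}.
\]
Together with \eqref{eq:low}, this gives $Q'\le P/4+3\norm e^2/L$ in both cases.

Replacing $\nabla\phi_i(x^t)$ by $g_i(x^t)$ moves the minimizer by at most $\zeta/L$. Thus $\norm{x^{t+1}-x_I}\le2\zeta/L$, and smoothness gives
\[
\E Q\le2Q'+\beta(2\zeta/L)^2\le P/2+(6\norm e^2+16\kappa_*\zeta^2)/L .
\]
Finally, $P+Q=3(P-Q)+2(2Q-P)$ and $P-Q\le\tP(x^t)-\tP(x^{t+1})$. \qed

\subsection{Proof of Lemma \ref{lem:track}}\label{app:track}

Strong convexity gives $\norm{x^{t+1}-x^t}^2\le4R_t/L$, so $\norm{\psi_i(x^{t+1})-\psi_i(x^t)}^2\le4LR_t$. The increment of $r_i$ differs from that of $\nabla\phi_i$ by at most $3L\norm{x^{t+1}-x^t}+2\zeta$. By \eqref{eq:coco},
\[
\frac1n\sum_i\norm{r_i(x^{t+1})-r_i(x^t)}^2\le3(4\beta R_t+36LR_t+4\zeta^2)\le156\kappa_*LR_t+12\zeta^2 .
\]
Let $\psi$ and $r$ be the means of the $\psi_i$ and the $r_i$. Between refreshes, the errors $u^t-\psi(x^t)$ and $w^t-r(x^t)$ are martingales. Each increment affects at most $q_1$ and $q_2$ iterations, respectively. At a refresh the first error is zero, and the second has variance at most $L^2D^2/(C_0M)=\eps^2/C_0$. Hence
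\[
C_0\sum_{t<T}\E\big[\norm{u^t-\psi(x^t)}^2+\norm{w^t-r(x^t)}^2\big]\le160L\sum_{t<T}\E R_t+T(\eps^2+12\zeta^2).
\]
The error $e^t$ is the sum of these two errors and a vector of norm at most $\zeta$. Since $C_0\zeta^2\le\eps^2$, the claim follows. \qed

\subsection{Proof of Lemma \ref{lem:reg}}\label{app:reg}

\emph{Smoothness.} At most three indices $s$ satisfy both $c_{s-1}\ge2$ and $\Sigma_s\le2$. Indeed, the smallest of four such indices would have $\Sigma_s\ge3$. For every other $s$, the functions $a_s$ and $b_s$ vanish near $c$. In particular, $\norm a\le100$.

Since $\nu_1\ge0$ has a bounded second derivative, $(\nu_1')^2\le C\nu_1$. Thus $\norm{\nabla\Sigma_s}^2\le C\Sigma_s$. Also $\norm{\nabla\chi_s}\le C$, and the Hessians of $\Sigma_s$ and $\chi_s$ are diagonal and bounded. So the first and second derivatives of the map $a$, and of the at most three nonzero lock terms of $B$, are bounded by universal constants. The rest of $B$ has a bounded tridiagonal Hessian and a gradient of norm $\cO(\sqrt S)$.

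We have $\partial_\beta\Pi_\tau=\alpha+\tau\sigma((\delta_\tau(\beta)-\alpha)/\tau)$, which is $C$-Lipschitz and nondecreasing in $\beta$. The set of $w$ with $|\delta_\tau(w)-\alpha|\le2\tau$ has length at most $6\tau$. Hence $|\partial_\alpha\Pi_\tau-\beta|\le6\tau$ and $|\partial_\alpha^2\Pi_\tau|\le C$. The function $\delta_\tau^2$ is convex and $2$-smooth.

Because $F\le N$ and $\norm y\le CN$, each $H_j$ is therefore $C$-smooth and concave in $y$, and $\nabla_zH_j$ is bounded. The Jacobian of $\pi$ is $(C/R)$-Lipschitz and $R\ge\sup\norm{\nabla_zH_j}$. So \eqref{eq:hard} is $L_0$-smooth for a universal $L_0$.

As $\tau\to0$, the functions $H_j$ and their gradients converge uniformly. By strong concavity, so do the maximizers. Hence $\Psi_\tau\to\Psi_0$ and $\nabla\Psi_\tau\to\nabla\Psi_0$ uniformly.

\emph{The value function.} Put $\xi^j:=(Fk_{s,j})_{s\le S}$. Substituting $y_{s,j}=Nw_s$ gives
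\begin{equation}\label{eq:Psi}
\Psi_0(z)=\theta\Big(\frac12\norm z^2+B(z)\Big)+\frac\omega m\sum_{j=1}^m\Gamma(a,\xi^j),\qquad\frac1m\sum_j\norm{\xi^j}^2=\theta^2\norm k^2,
\end{equation}
where
\[
\Gamma(a,\xi):=\max_{\norm w\le100+\rho}\sum_s\Big[\ip{a_sp-\xi_sq,w_s}-\frac12w_s^\top G^{-1}w_s\Big]-\frac{\gamma_1}2\norm a^2 .
\]
The smallest positive eigenvalue of $\mathsf L$ is $4\sin^2(\pi/(6N))\ge4/(9N^2)$, where $\pi$ here denotes the number. So $G$ fixes the constant vectors and has norm at most $1/5$ on their complement. The constant components of $p$ and $q$ coincide and have squared norm $1/3$. Hence $\gamma_2\ge\frac13-\frac15\cdot\frac23=\frac15$.

If $\norm\xi\le\rho$, the unconstrained maximizer $w_s=G(a_sp-\xi_sq)$ is feasible. Then $\Gamma=\frac{\gamma_1}2\norm\xi^2-\gamma_2\ip{a,\xi}$, and
\begin{equation}\label{eq:G2}
\nabla_\xi\Gamma(a,\xi)=\gamma_1\xi-\gamma_2a\quad\text{for }\norm\xi\le\rho,\qquad\text{with }0\le\gamma_1\le1,\ \tfrac15\le\gamma_2\le1 .
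\end{equation}
The maximum in $\Gamma$ is convex and $1$-smooth in $(a,\xi)$, because $G^{-1}\succeq I$ and $p,q$ are orthonormal. Also $\Gamma(a,0)=0$ and $\nabla_a\Gamma(a,0)=0$. Consequently, for all $\xi$,
\begin{equation}\label{eq:G1}
\norm{\nabla_a\Gamma}\le\norm\xi,\qquad\Gamma\ge-100\norm\xi,\qquad\ip{\xi,\nabla_\xi\Gamma}\ge-100\norm\xi .
\end{equation}
In the direct variant, \eqref{eq:Psi} holds with $\Gamma=-\rho\sum_sa_s\sigma(\xi_s/\rho)$. This function satisfies \eqref{eq:G1}, and it satisfies \eqref{eq:G2} with $\gamma_1=0$ and $\gamma_2=1$.

\emph{The gap.} We have $-20AS\le B\le0$. By \eqref{eq:Psi} and \eqref{eq:G1}, $\Psi_0(0)\le0$ and
\[
\Psi_0\ge\theta\big(\tfrac12\norm k^2-100\norm k-20AS\big)\ge-C\theta S .
\]
Finally, $\Phi(0)=\Psi_\tau(0)$ and $\Phi(x)\ge\Psi_\tau(U^\top\pi(x))$. \qed

\subsection{Proof of Lemma \ref{lem:stat}}\label{app:stat}

In Steps 1--3 we show that $\norm{\nabla\Psi_0(z)}\le\theta/4$ implies $c_S\ge4$. In these steps, $C$ does not depend on $A$ or $\rho$.

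\emph{Step 1: the keys are bounded.} The function $w\nu_1'(w)$ is bounded, so $|\ip{k,\nabla_k\chi_s}|\le C$. At most three locks contribute to $\nabla_kB$, so $\ip{k,\nabla_kB}\ge-CA$. By \eqref{eq:Psi} and \eqref{eq:G1},
\[
\norm k/4\ge\ip{k,\nabla_k\Psi_0}/\theta\ge\norm k^2-CA-100\norm k .
\]
Hence $\norm k\le C\sqrt A$. Given $A$, choose $\rho\ge50$ to be at least four times this bound. By \eqref{eq:Psi}, at most $m/16$ groups have $\norm{\xi^j}>\rho$.

\emph{Step 2: all locks are open.} If $c_{s-1}<3$ or $\Sigma_s>1$, then $b_s$ vanishes near $z$. Otherwise $a_s=50$. In that case, consider a group $j$ with $\norm{\xi^j}\le\rho$ and $k_{s,j}<2/\sqrt m$. The function $B$ is nonincreasing in each key. So \eqref{eq:G2} gives
\[
\frac1\theta\frac{\partial\Psi_0}{\partial k_{s,j}}\le(1+\omega\gamma_1\theta)k_{s,j}-\frac{50\,\omega\gamma_2}{\sqrt m}\le\frac{4-5}{\sqrt m}.
\]
Since $\norm{\nabla\Psi_0}\le\theta/4$, there are at most $m/16$ such groups. Therefore $\chi_s\ge7/8$. In either case, the lock of stage $s$ vanishes near $z$.

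\emph{Step 3: all counters have moved.} Suppose that $s\ge1$ is the first index with $c_s<4$. Then $\nu_3(c_{s-1})=1$. By Step 2, and since $h\ge0$ and $\nu_3'\ge0$, we have $\partial B/\partial c_s\le-Ah'(c_s)$. By \eqref{eq:G1}, the last term of $\Psi_0$ in \eqref{eq:Psi} contributes at most $C\theta\norm k\le C\theta\sqrt A$ to $\partial\Psi_0/\partial c_s$. It contributes nothing if $c_s<1$. Thus
\[
\frac1\theta\frac{\partial\Psi_0}{\partial c_s}\le\begin{cases}4-A+C\sqrt A,&-5\le c_s<4,\\-5,&c_s<-5.\end{cases}
\]
For a large universal $A$, both values are at most $-1$. This is a contradiction, so $c_S\ge4$.

\emph{Step 4: the rotated instance.} Take $\tau$ so small that $\norm{\nabla\Psi_\tau-\nabla\Psi_0}\le\theta/20$ everywhere. If $\cS(x)\le\theta/5$, then $\norm{\nabla\Phi(\hat x)}\le\theta/5$ and $\norm{x-\hat x}\le1/10$. By the choice of $R$, we have $\norm{\nabla\Phi}\ge1$ at every point of norm at least $R$. So $\norm{\hat x}<R$, and near $\hat x$,
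\[
\Phi(x')=\Psi_\tau(U^\top x')+\frac\theta2\norm{x'-UU^\top x'}^2 .
\]
Hence $\norm{\nabla\Psi_0(U^\top\hat x)}\le\theta/4$, and the coordinate $c_S$ of $U^\top\hat x$ is at least $4$. The claim follows because $\pi$ is $1$-Lipschitz. \qed

\subsection{Proof of Lemma \ref{lem:hide}}\label{app:hide}

\emph{Revealed coordinates.} We maintain a current stage $s$, initially $1$, and the number $n_j$ of calls to group $j\ge1$ during this stage. Group $j$ is \emph{finished} if $n_j\ge N$. As soon as more than $m/4$ groups are finished, we pass to stage $s+1$ and reset all the $n_j$. The \emph{revealed} coordinates are:
\begin{itemize}
\item all the coordinates of the stages before $s$;
\item the path coordinates $y_{s,j,l}$ with $l\le N+n_j$;
\item the key $k_{s,j}$ and the whole path $y_{s,j}$ of every finished group $j$.
\end{itemize}
Each stage lasts more than $mN/4$ calls. After at most $SmN/4$ calls, the counter $c_S$ and at least $3m/4$ keys of stage $S$ are therefore unrevealed.

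\emph{One call reveals nothing more.} Let $\tau':=\min\{\tau/(2\sqrt N),1/\sqrt m\}$. Consider a call to group $j$, and the open set on which all the coordinates unrevealed before the call are below $\tau'$ in absolute value. We claim that on this set $H_j$ depends only on coordinates that are revealed after the call.

On this set, $c_{s'}<1$ for all $s'\ge s$, and $\chi_s\le1/4$. Thus $\Sigma_s=0$, and the lock cancels the $s$-th term of $B$. The later terms of $B$ vanish. Its earlier terms, and the map $a$, involve only revealed coordinates. Also $a_{s'}=0$ for $s'>s$. Since $\Pi_\tau$ and $\delta_\tau$ vanish near the origin, the terms of \eqref{eq:H} with index $s'>s$ are zero.

It remains to consider the $s$-th term of \eqref{eq:H} when group $j$ is unfinished. Then the key $k_{s,j}$ and the last $N$ coordinates of the path are unrevealed, so the term $\Pi_\tau$ is zero. The other terms involve only the coordinates $y_{s,j,l}$ with $l\le N+n_j+1$. In the direct variant, the call finishes group $j$, and $k_{s,j}$ is the only new coordinate involved. This proves the claim.

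\emph{Random rotations.} Fix the random seed of the algorithm. Run it against a modified oracle, which evaluates $H_j$ after setting to zero every coordinate that remains unrevealed after the call. In this run, each query and the output are functions of the columns of $U$ and $V$ revealed so far. So is the choice of the columns revealed next.

Let $d_0$ be the total number of columns. Conditionally on the revealed ones, every other column is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. The vectors $\pi(x)$ and $y$ are bounded independently of $d$. By Chebyshev's inequality, a given unrevealed coordinate of a given query, or of the output, reaches $\tau'$ with a probability that tends to zero as $d\to\infty$, uniformly over algorithms. The numbers of columns and calls do not depend on $d$. So for large $d$, with probability at least $3/4$, this never happens. On that event, the claim shows by induction that the true and the modified runs coincide, and the conclusion follows.

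If $m=1$, let $n_1$ count steps instead of calls. The claim applies to each of the at most $n$ simultaneous calls of a step, and the rest of the proof is unchanged. \qed

\end{document}
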